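# The Exact Noise Floor of the Extragradient Method under Markovian Stochasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a constant step $\gamma$, the stochastic Extragradient method reaches only a neighbourhood of the solution of a variational inequality. We ask how large this neighbourhood can be when the Markov chain and the noise at the optimum are given, and the sample operators are arbitrary $L$-Lipschitz, $\mu$-strongly monotone maps. For every finite ergodic chain and nondegenerate noise, we find the worst-case stationary error with its exact constant as $\gamma L\to0$, however large $L/\mu$ is. It equals $\gamma/\mu$ times the value of an explicit convex program. On ill-conditioned problems, gradient samples pay the asymptotic variance of the noise. Affine samples pay, up to a factor four, its squared $H_{-1}$ norm for the symmetrized chain. General samples, and already convex–concave ones, pay the squared norm of the solution of the Poisson equation. The last two characterizations extend, up to absolute constants, to all $\gamma\le 1/(2L)$.

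## 1. Introduction

Variational inequalities (VIs) cover minimization, saddle-point problems and monotone games. In reinforcement learning and in decentralized computation, the samples used to solve them often come from a Markov chain. A constant-step method then settles at a positive mean-square error, which we call its *noise floor*.

Solodkin, Ermoshin, Gavrilenko and Beznosikov [1] study Extragradient in this setting. They assume that every sample operator is Lipschitz and strongly monotone, and that the noise is bounded by $\sigma_*$ at the optimum only. Their bound on the floor is $O(\gamma\tau_{\rm mix}^2\sigma_*^2/\mu)$, where $\tau_{\rm mix}$ is the mixing time. Their experiments on a two-state chain show linear growth in $\tau_{\rm mix}$, and they leave the discrepancy open.

A mixing time is a coarse summary of a chain. We therefore ask a finer question:

*Given the chain itself and the noise at the optimum, what exactly is the largest possible noise floor, and which property of the chain determines it?*

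The answer depends on the type of the sample operators. It accounts for both the bound and the experiments of [1].

### 1.1. Related Work

Extragradient is due to Korpelevich [2]. Its same-sample version with independent data is analysed in [3, 4]. Extrapolating with a longer step than the update is studied in [4, 5].

For Markovian VIs, Beznosikov et al. [6] obtain linear dependence on $\tau_{\rm mix}$ by batching. Under the present assumptions, the optimization term of their complexity is of order $\tau_{\rm mix}L^2/\mu^2$. Nakul, Li and Pananjady [7] use a replay buffer. For minimization with noise bounded at the optimum, Even [8] obtains the statistical term $L\tau_{\rm mix}\sigma_*^2/(\mu^3T)$. The lower bounds in [6, 8, 9] are linear in the mixing time.

A second line of work expands the stationary bias and law of Markovian stochastic approximation in the step size [10, 11, 12, 13]. Its leading terms describe a fixed operator as $\gamma\to0$, so that $\gamma L^2/\mu\to0$. Extrapolation is needed in the opposite range: the plain forward step may fail to contract once $\gamma L^2/\mu\ge2$. Our result covers every value of this ratio.

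We use several existing ideas. These are the Poisson equation [14], perturbed test functions [15], the $H_{-1}$ norm [16], and the relation between state-conditional means and the reversed chain [10]. Our two extremal instances borrow from Spingarn's partial inverse [17] and from the oscillator model of a heat bath [18].

### 1.2. Our Contributions

Let $\mathcal Q$ be the transition matrix and $b$ the noise at the optimum.

$\bullet$ **An Exact Formula**

Theorem 3.6 gives the worst-case floor for gradient, affine and general samples. The three answers maximize one concave quadratic under three different constraints. For $\mu/L^2\ll\gamma\ll1/L$ they are as follows.

| Samples | Worst-case floor divided by $\gamma/\mu$ |
|---|---|
| gradients | half the asymptotic variance of $b$ |
| affine | between $\frac14$ and $1$ times $\langle b,(I-\frac{\mathcal Q+\mathcal Q^*}2)^{-1}b\rangle_\pi$ |
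| monotone, or convex–concave | $\frac12\lVert(I-\mathcal Q)^{-1}b\rVert_\pi^2$ |

$\bullet$ **Large Steps**

The last two rows hold up to absolute constants for all $\gamma\le1/(2L)$ as $\mu\to0$, and the upper bounds hold for every $\mu$ (Theorem 3.7). Under the mixing assumption of [1], the floor of every affine problem is at most linear in $\tau_{\rm mix}$. A planar saddle-point problem on the chain of their experiments attains the quadratic bound.

$\bullet$ **The Best Extrapolation Length**

We find the ratio of the two step sizes that minimizes the worst-case floor (Corollary 3.8). On the two-state chain it is exactly the relaxation time.

### 1.3. Notation

The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $x_-=\max\{-x,0\}$. The chain has finite state space $\mathsf M$ and invariant law $\pi$. For vector-valued functions on $\mathsf M$, put
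$$\langle f,f'\rangle_\pi=\sum_m\pi_m\langle f(m),f'(m)\rangle,\qquad \|f\|_\pi^2=\langle f,f\rangle_\pi,\qquad\|f\|_\infty=\max_m\|f(m)\|.$$
We call $f$ *centered* if $\sum_m\pi_mf(m)=0$. The matrix $\mathcal Q$ acts coordinatewise. Its adjoint $\mathcal Q^*$ is the transition matrix of the reversed chain.

## 2. Technical preliminaries

We seek the solution $z^*$ of the unconstrained VI
$$\sum_m\pi_mF(z^*,m)=0,\qquad F(\cdot,m):\mathbb R^d\to\mathbb R^d .$$

**Assumption 1.** Each $F(\cdot,m)$ is $L$-Lipschitz.

**Assumption 2.** Each $F(\cdot,m)$ is $\mu$-strongly monotone, where $0<\mu\le L$.

**Assumption 3.** The chain $\{\xi^t\}$ is stationary, irreducible and aperiodic.

For centered $f$, let $\hat f=\sum_{j\ge0}\mathcal Q^jf$ be the centered solution of the Poisson equation $(I-\mathcal Q)\hat f=f$. The asymptotic variance of $f$ is
$$\Sigma(f)=2\langle\hat f,f\rangle_\pi-\|f\|_\pi^2=\|\hat f\|_\pi^2-\|\mathcal Q\hat f\|_\pi^2\ge0 .$$
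Put $S=I-(\mathcal Q+\mathcal Q^*)/2$. The Dirichlet form $\mathcal E(u)=\langle u,Su\rangle_\pi$ is positive unless $u$ is constant. Define
$$\|f\|_{-1}^2=\langle f,S^{-1}f\rangle_\pi=\sup_{u\text{ nonconstant}}\frac{\langle f,u\rangle_\pi^2}{\mathcal E(u)} .$$
Since $S\preceq2I$, we have $\|f\|_\pi^2\le2\|f\|_{-1}^2$.

Fix a centered function $b:\mathsf M\to\mathbb R^k$ with $\Sigma(b)>0$.

**Assumption 4.** There is a linear isometry $U:\mathbb R^k\to\mathbb R^d$ with $F(z^*,m)=Ub(m)$ for all $m$.

The isometry only allows the dimension to vary, and we usually identify $b$ with $Ub$. The class $\mathrm{mon}$ consists of all instances satisfying these assumptions. In its subclass $\mathrm{aff}$, every $F(\cdot,m)$ is affine. In its subclass $\mathrm{grad}$, every $F(\cdot,m)$ is a gradient.

## 3. Main results

We allow a fixed extrapolation ratio $\alpha\ge1$. The method of [1] is the case $\alpha=1$.

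> **Algorithm 1** (Extragradient with Markovian noise)
>
> **Parameters:** $\gamma>0$ and $\alpha\ge1$ with $\eta:=\alpha\gamma L\le\frac12$. **Initialization:** $z^0\in\mathbb R^d$.
>
> For $t=0,1,\dots$
> $$z^{t+1/2}=z^t-\alpha\gamma F(z^t,\xi^t),\qquad z^{t+1}=z^t-\gamma F(z^{t+1/2},\xi^t).$$

For $\mathcal C\in\{\mathrm{grad},\mathrm{aff},\mathrm{mon}\}$, the worst-case noise floor is
$$\mathcal N_{\mathcal C}=\sup_{d,\ F\in\mathcal C,\ z^0}\ \limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\|z^t-z^*\|^2 .$$

Put $Rf=\mathcal Q\hat f+\alpha f=\hat f+(\alpha-1)f$. For centered $v$, define
$$J(v)=\langle Rb,b+v\rangle_\pi-\big(\alpha-\tfrac12\big)\|b+v\|_\pi^2,\qquad B(v)=-\langle Rv,b+v\rangle_\pi .$$
Both functions are strictly concave; for $B$, use $\langle Rv,v\rangle_\pi\ge\mathcal E(\hat v)$. They satisfy
$$J(v)=B(v)+\tfrac12\Sigma(b+v).\tag{1}$$
In the proofs, $v(m)$ is the mean change of the sample operator in state $m$ caused by the iterate being away from $z^*$.

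**Normalization.** Translate $z^*$ to the origin and measure $z$ in units of $\sqrt{\gamma/\mu}$, leaving the values of $F$ unchanged. The step size and the monotonicity constant both become
$$\varepsilon=\sqrt{\gamma\mu}.$$
The squared Lipschitz constant becomes $\gamma L^2/\mu$, the floor is multiplied by $\mu/\gamma$, and $\eta$ is unchanged. All lemmas use these units, in which $\eta=\alpha\varepsilon L$ and $\alpha\varepsilon^2\le\eta$. We write one step from $(z,\xi)$ as
$$g=F(z,\xi),\qquad w=z-\alpha\varepsilon g,\qquad g'=F(w,\xi),\qquad z^+=z-\varepsilon g'.$$
Note that $\|g'-g\|\le\eta\|g\|$.

The first two lemmas give the upper bound, and the next three give the lower bound. We begin with the standard descent identity.

**Lemma 3.1.** *Let $\Gamma=\alpha\langle g',g\rangle-\frac12\|g'\|^2$. Then $\Gamma\ge\frac38\alpha\|g\|^2$ and*
$$\|z^+\|^2=\|z\|^2-2\varepsilon\langle g',w\rangle-2\varepsilon^2\Gamma,\tag{2}$$
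$$\|z^+\|^2\le(1-\varepsilon^2/2)\|z\|^2+\|b\|_\infty^2.\tag{3}$$

*Proof.* Expanding the square and using $z=w+\alpha\varepsilon g$ gives (2). Next,
$$\Gamma=\tfrac12\big(\|g\|^2-\|g'-g\|^2\big)+(\alpha-1)\langle g',g\rangle\ge\tfrac38\|g\|^2+\tfrac{\alpha-1}2\|g\|^2 .$$
Strong monotonicity gives $\langle g'-b(\xi),w\rangle\ge\varepsilon\|w\|^2$, so $-2\varepsilon\langle g',w\rangle\le-\varepsilon^2\|w\|^2+\|b\|_\infty^2$. Finally, $\|w\|^2\ge\frac12\|z\|^2-\frac\alpha2\|g\|^2$. Substituting these bounds into (2) proves (3). ∎

By (3), the iterates stay in a bounded set. By Fact A.1, each limit superior in the definition of $\mathcal N_{\mathcal C}$ equals $\mathbb E\|z\|^2$ under a compactly supported stationary law of $(z^t,\xi^t)$. From now on, "stationary law" means such a law.

Let $\psi(z,m)$ be continuous in $z$ and centered in $m$. Stationarity gives $\mathbb E\hat\psi(z,\xi)=\mathbb E(\mathcal Q\hat\psi)(z^+,\xi)$. Hence
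$$\mathbb E\psi(z,\xi)=\mathbb E\big[(\mathcal Q\hat\psi)(z^+,\xi)-(\mathcal Q\hat\psi)(z,\xi)\big].\tag{4}$$

**Lemma 3.2.** *Under any stationary law, put $v(m)=\mathbb E[g'\mid\xi=m]-b(m)$. Then $v$ is centered, $\|v\|_\pi=O(1)$, and*
$$\mathbb E\|z\|^2\le J(v)+O(\sqrt\eta).$$
*Moreover:*

1. *There is $\rho\ge0$ with $\rho^2\le J(v)+O(\eta)$ and $\|v\|_\infty\le L\rho+O(\eta)$.*
2. *For affine samples, statement 1 holds with $B$ in place of $J$.*
3. *For gradient samples, $\|v\|_\pi^2=O(\eta)$.*

*The implied constants depend only on $\mathcal Q$, $b$ and $\alpha$.*

*Proof.* Stationarity gives $\mathbb Eg'=0$, so $v$ is centered. Inside expectations, functions on $\mathsf M$ are evaluated at $\xi$. Put
$$D=\varepsilon^{-1}\mathbb E\langle g'-b,w\rangle\ge\mathbb E\|w\|^2,\qquad\beta=-\varepsilon^{-1}\mathbb E\langle b,w\rangle .$$
Take expectations in (2), and apply (4) to $\psi=\langle b(m),z\rangle$. This gives
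$$\mathbb E\|w\|^2+\tfrac38\mathbb E\|g\|^2\le D+\mathbb E\Gamma=\beta=\mathbb E\langle\mathcal Q\hat b,g'\rangle+\alpha\,\mathbb E\langle b,g\rangle.\tag{5}$$
The right side is $O\big((\mathbb E\|g\|^2)^{1/2}\big)$. Therefore $\mathbb E\|g\|^2$, $D$ and $\|v\|_\pi$ are $O(1)$.

Replacing $g$ by $g'$ in the equalities of (5) costs $O(\eta)$. By Jensen's inequality conditionally on $\xi$,
$$D=\mathbb E\big[\langle Rb,g'\rangle-(\alpha-\tfrac12)\|g'\|^2\big]+O(\eta)\le J(v)+O(\eta).$$
Since $\mathbb E\|z\|^2\le D+O(\varepsilon)$ and $\varepsilon\le\sqrt\eta$, the first assertion follows.

*Statement 1.* Apply (4) to $\psi(z,m')=\|z\|\,(\mathbf 1\{m'=m\}/\pi_m-1)$. It gives $\mathbb E[\|z\|\mid\xi=m]=\mathbb E\|z\|+O(\varepsilon)$. Thus
$$\|v(m)\|\le L\,\mathbb E[\|w\|\mid\xi=m]\le L\big(\sqrt D+O(\varepsilon)\big),$$
and we take $\rho=\sqrt D$.

*Statement 2.* Let $\bar z,\bar w,\bar g,\bar g',u$ be the conditional means of $z,w,g,g',z^+$ given $\xi$. Because the samples are affine, these are related by one step of Algorithm 1 in each state. In particular,
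$$v(m)=F(\bar w(m),m)-F(0,m).$$
Given $\xi$, the next state is independent of $z^+$. Stationarity therefore gives
$$\bar z=\mathcal Q^*u,\qquad(I-\mathcal Q^*)u=-\varepsilon\bar g'=-\varepsilon(b+v).\tag{6}$$
It follows that $\langle v,u\rangle_\pi=-\varepsilon\langle\hat v,b+v\rangle_\pi$. Also $\bar w=u-(\alpha-1)\varepsilon(b+v)+O(\varepsilon\eta)$. Strong monotonicity at the points $\bar w(m)$ now yields
$$\|\bar w\|_\pi^2\le\varepsilon^{-1}\langle v,\bar w\rangle_\pi=B(v)+O(\eta).$$
By (6), $u$ is constant up to $O(\varepsilon)$, and so is $\bar w$. Hence $\|v\|_\infty\le L\|\bar w\|_\infty\le L\|\bar w\|_\pi+O(\eta)$. Take $\rho=\|\bar w\|_\pi$.

*Statement 3.* By Fact A.2, $\|v\|_\pi^2\le\mathbb E\|g'-b\|^2\le L\varepsilon D=O(\eta)$. ∎

Our extremal instances have the form
$$F(z,m)=\varepsilon z+\lambda G(z)+f_m(z),\qquad f_m(z)=A_mz+b(m),\qquad\lambda=\varepsilon^{1/4}.\tag{7}$$
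The matrices $A_m$ are skew-symmetric, centered in $m$, and independent of $\varepsilon$. The map $G$ is monotone and $1$-Lipschitz with $G(0)=0$, and may depend on $\varepsilon$. So $F(\cdot,m)$ is $\varepsilon$-strongly monotone, with Lipschitz constant at most $\|A_m\|+o(1)$ as $\varepsilon\to0$.

Call $\varphi\in C^3(\mathbb R^d)$ a *test function* if, for some $q\ge4$, $\|\nabla^j\varphi(z)\|=O((1+\|z\|)^{q-j})$ for $j=1,2,3$. Define
$$\mathcal L\varphi(z)=\sum_m\pi_m\,\ell(z,m),\qquad\ell(z,m)=\big\langle\nabla\varphi,(RA)_mf_m-z\big\rangle+\big\langle\hat f_m-\tfrac12f_m,\nabla^2\varphi\,f_m\big\rangle .$$
For $\varphi(z)=\Phi(\|z\|^2/2)$, skew-symmetry and the identity $\hat f-\frac12f=Rf-(\alpha-\frac12)f$ give
$$\mathcal L\varphi(z)=\Phi'\cdot\big(J(Az)-\|z\|^2\big)+\tfrac12\Phi''\cdot\Sigma(\langle z,b\rangle).\tag{8}$$
Here $Az$ denotes the function $m\mapsto A_mz$.

**Lemma 3.3.** *Take any stationary laws for (7) along a sequence $\varepsilon\to0$. Every moment of $z$ stays bounded. If the law of $z$ converges weakly to $\nu$, then every test function satisfies*
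$$\frac\lambda\varepsilon\,\mathbb E\langle\nabla\varphi(z),G(z)\rangle\longrightarrow\int\mathcal L\varphi\,d\nu.\tag{9}$$

*Proof.* The Lipschitz bounds give
$$z^+-z=-\varepsilon f_\xi-\varepsilon\lambda G(z)+\varepsilon^2(\alpha A_\xi f_\xi-z)+O\big(\varepsilon^2\lambda(1+\|z\|)\big).$$
In particular, $z^+-z=-\varepsilon f_\xi+O(\varepsilon\lambda(1+\|z\|))$. Put $K_q=\mathbb E(1+\|z\|)^q$, which is finite. Taylor expansion of $\mathbb E[\varphi(z^+)-\varphi(z)]=0$ yields
$$\frac\lambda\varepsilon\mathbb E\langle\nabla\varphi,G\rangle=-\frac1\varepsilon\mathbb E\langle\nabla\varphi,f\rangle+\mathbb E\Big[\langle\nabla\varphi,\alpha Af-z\rangle+\tfrac12\langle f,\nabla^2\varphi\,f\rangle\Big]+O(\lambda K_q).$$
Apply (4) to $\psi=\langle\nabla\varphi,f\rangle$ and expand to first order:
$$-\frac1\varepsilon\mathbb E\langle\nabla\varphi,f\rangle=\mathbb E\Big[\langle\nabla\varphi,(\mathcal Q\hat A)f\rangle+\langle\mathcal Q\hat f,\nabla^2\varphi\,f\rangle\Big]+O(\lambda K_q).$$
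The two brackets add up to $\ell(z,\xi)$. Applying (4) to $\psi=\ell-\mathcal L\varphi$ shows that $\mathbb E\ell=\mathbb E\mathcal L\varphi+O(\varepsilon K_q)$. Thus
$$\frac\lambda\varepsilon\mathbb E\langle\nabla\varphi,G\rangle=\mathbb E\mathcal L\varphi+O(\lambda K_q).\tag{10}$$

Take $\varphi=\|z\|^q$ with $q\ge4$ even. The left side of (10) is nonnegative by monotonicity of $G$. Since $J$ is bounded above, (8) gives $\mathcal L\varphi\le-q\|z\|^q+O(\|z\|^{q-2})$. As $\lambda\to0$, it follows that $K_q=O(1)$. Uniform integrability now turns (10) into (9). ∎

For a centered $a:\mathsf M\to\mathbb R^k$ and a unit vector $e$ orthogonal to the range of $U$, we will use
$$A_mz=x\,Ua(m)-\langle a(m),U^\top z\rangle\,e,\qquad x=\langle z,e\rangle.\tag{11}$$
Then $\|A_m\|=\|a(m)\|$. In the next lemma, $G$ turns the iterate toward $e$ almost without shortening it. This converts fluctuations into a persistent displacement.

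**Lemma 3.4.** *Let $v:\mathsf M\to\mathbb R^k$ be centered with $J(v)>0$. Put $r=\sqrt{J(v)}$ and $a=v/r$. There are convex–concave instances (7), (11) in dimension $k+1$ for which $\mathbb E\|z-re\|^2\to0$ as $\varepsilon\to0$, under any stationary laws.*

*Proof.* Write $z=(x,y)\in\mathbb R\times\mathbb R^k$ and put $\delta=\sqrt\varepsilon$. The cone $\{\|y\|\le\delta x\}$ has polar cone $\{x\le-\delta\|y\|\}$. Let $z=P+N$ be the orthogonal decomposition along these two cones (Fact A.3), and define
$$G(z)=(N_x,P_y).$$
For differences between two points,
$$\langle\Delta G,\Delta z\rangle=\|\Delta G\|^2+\langle\Delta P,\Delta N\rangle\ge\|\Delta G\|^2 .$$
So $G$ is monotone and $1$-Lipschitz. The same computation gives $\langle G(z),z\rangle=\|G(z)\|^2$. The operator (7) equals $(-\partial_xH_m,\nabla_yH_m)$ for
$$H_m=\tfrac\varepsilon2(\|y\|^2-x^2)+\tfrac\lambda2(\|P\|^2-x^2)+\langle xa(m)+b(m),y\rangle .$$
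By monotonicity, $H_m$ is convex in $y$ and concave in $x$.

We need the bounds
$$x_-\le|N_x|,\qquad\|y\|\le\delta\|z\|+|N_x|/\delta,\qquad\|G(z)\|^2\le\delta^2\|z\|^2+x_-|N_x|.\tag{12}$$
The first two follow from $\|P_y\|\le\delta P_x$ and $N_x\le-\delta\|N_y\|$. For the third, if $P=0$, then $\|G\|^2=x_-|N_x|$. If $P\ne0$, orthogonality gives $|N_x|P_x=\langle P_y,N_y\rangle\le\delta P_x\|N\|$. In that case $\|G\|^2\le\delta^2(\|N\|^2+\|P\|^2)=\delta^2\|z\|^2$.

Let $\nu$ be a subsequential weak limit of the laws of $z$. Taking $\varphi=-x$ in (9) gives
$$\frac\lambda\varepsilon\mathbb E|N_x|=O(1).$$
Since $\varepsilon/(\lambda\delta)\to0$, the bounds (12) show that $\nu$ is supported on the half-line $\{x\ge0,\ y=0\}$.

For $\varphi=x_-^4$, the function $\mathcal L\varphi$ vanishes on this half-line. So (9) gives $\frac\lambda\varepsilon\mathbb E[x_-^3|N_x|]\to0$. By Hölder's inequality, also $\frac\lambda\varepsilon\mathbb E[x_-|N_x|]\to0$. The last bound in (12) then yields
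$$0\le\frac\lambda\varepsilon\mathbb E\langle G(z),z\rangle\le\lambda\,\mathbb E\|z\|^2+o(1)\longrightarrow0 .$$

Now apply (9) to $\varphi=\Phi(\|z\|^2/2)$, where $\Phi'$ is any smooth compactly supported function on $\mathbb R$. On the half-line, $Az=xa$ and $\langle z,b\rangle=0$. By (8),
$$\int\Phi'(x^2/2)\big(J(xa)-x^2\big)\,d\nu=0 .$$
Hence $J(xa)=x^2$ holds $\nu$-almost everywhere. The concave quadratic $J(xa)-x^2$ equals $\Sigma(b)/2>0$ at zero and vanishes at $r$. So $r$ is its only nonnegative root, and $\nu$ is the point mass at $re$. Bounded moments give convergence in mean square. ∎

Statement 2 of Lemma 3.2 rules out this conversion for affine samples. They can still store the fluctuations in a large family of oscillators.

**Lemma 3.5.** *Let $v:\mathsf M\to\mathbb R^k$ be centered with $B(v)>0$. Put $r=\sqrt{B(v)}$ and $a=v/r$. For every $n\ge1$ there are affine instances (7), (11) such that, under any stationary laws,*
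$$\liminf_{\varepsilon\to0}\mathbb E\|z\|^2\ge J(v)-O(n^{-1/2}).$$

*Proof.* Regard $\mathbb R\times(\mathbb C^k)^n$ as a real Euclidean space with points $z=(x,y_1,\dots,y_n)$. Set
$$U\zeta=n^{-1/2}(0,\zeta,\dots,\zeta),\qquad Gz=\frac{\mathrm i}n(0,y_1,2y_2,\dots,ny_n).$$
The map $G$ is skew-symmetric and has norm one. Let $\nu$ be a subsequential weak limit of the laws of $z$. The constants below do not depend on $n$.

For $\varphi=\|z\|^2/2$, the left side of (9) is zero. So
$$\int\|z\|^2d\nu=\int J(Az)\,d\nu\le\max J,\qquad J(Az)=J(xa)-O(\|U^\top z\|^2).\tag{13}$$

Since $\lambda/\varepsilon\to\infty$, (9) also gives $\int\langle\nabla\varphi,Gz\rangle\,d\nu=0$ for every quadratic form $\varphi$. Therefore $\int\|U^\top\exp(sG)z\|^2d\nu$ does not depend on $s$. The frequencies $j/n$ are positive and distinct, so averaging over a period gives
$$\int\|U^\top z\|^2d\nu=\frac1{2n}\sum_j\int\|y_j\|^2d\nu=O(1/n).$$

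The left side of (9) is also zero for $\varphi=(x-r)^2/2$. For this function,
$$\mathcal L\varphi=-(x-r)\big(x+\langle Ra,b+xa\rangle_\pi\big)+O(\|U^\top z\|^2).$$
The second factor vanishes at $x=r$, because $r^2=B(v)$. Its slope in $x$ is $1+\langle Ra,a\rangle_\pi\ge1$. Hence $\int(x-r)^2d\nu=O(1/n)$. Substituting into (13) gives $\int\|z\|^2d\nu=J(v)+O(n^{-1/2})$. ∎

We now combine the lemmas and return to the original units.

**Theorem 3.6 (Exact noise floor).** *Fix $\mathcal Q$, $b$ and $\alpha$. Let $\gamma L\to0$ and $\gamma L^2/\mu\to\theta\in[0,\infty]$. Then $(\mu/\gamma)\mathcal N_{\mathcal C}\to V_{\mathcal C}(\theta)$, where*
$$\begin{aligned}V_{\rm grad}(\theta)&=J(0)=\tfrac12\Sigma(b),\\ V_{\rm aff}(\theta)&=\max\{J(v):\|v\|_\infty^2\le\theta B(v)\},\\ V_{\rm mon}(\theta)&=\max\{J(v):\|v\|_\infty^2\le\theta J(v)\}.\end{aligned}$$
*The maxima are over centered $v:\mathsf M\to\mathbb R^k$. For $\theta=\infty$, the constraints mean $B(v)\ge0$ and $J(v)\ge0$, respectively. The limit $V_{\rm mon}(\theta)$ is unchanged if only convex–concave problems in dimension at most $k+1$ are allowed. For $\alpha=1$,*
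$$V_{\rm mon}(\infty)=\tfrac12\|\hat b\|_\pi^2,\qquad\tfrac14\|b\|_{-1}^2\le V_{\rm aff}(\infty)\le\|b\|_{-1}^2.\tag{14}$$

*Proof. Upper bound.* Take any sequence of instances and stationary laws, and let $v$ be given by Lemma 3.2. Projecting the values of $v$ onto the range of $U$ does not decrease $J$ or $B$, and does not increase its norms. So we may assume that $v$ takes values in $\mathbb R^k$.

Both $v$ and $\rho$ are bounded, so every subsequence has a further subsequence on which they converge. By Lemma 3.2, the limit of $v$ is feasible for the relevant program, and is zero for gradient samples. The value of $J$ there bounds the limiting error.

*Lower bound.* The instance (7) with $A=0$ and $G=0$ lies in all three classes. By (8) and (9), its error tends to $J(0)$.

Now let $v\ne0$ be feasible, and let $C\in\{B,J\}$ be the function in its constraint. Strict concavity and $C(0)\ge0$ give $C(sv)>sC(v)\ge0$ for $0<s<1$. Consequently
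$$\frac{\|sv\|_\infty^2}{C(sv)}<\theta .$$
Apply Lemma 3.4 or Lemma 3.5 to $sv$. The displayed ratio equals $\max_m\|A_m\|^2$, so the instances eventually satisfy Assumption 1. Their limiting error is at least $J(sv)$, after letting $n\to\infty$ in the affine case. Finally let $s\uparrow1$.

*Formula (14).* For $\alpha=1$,
$$J(v)=\tfrac12\|\hat b\|_\pi^2-\tfrac12\|b+v-\hat b\|_\pi^2,$$
which gives the first claim. For the second, write $b+v=(I-\mathcal Q^*)u$. Then
$$B(v)=\langle b,u\rangle_\pi-\mathcal E(u),\qquad J(v)\le\langle b,u\rangle_\pi .$$
If $B(v)\ge0$, then $\langle b,u\rangle_\pi^2\le\|b\|_{-1}^2\mathcal E(u)\le\|b\|_{-1}^2\langle b,u\rangle_\pi$. Hence $J(v)\le\|b\|_{-1}^2$. The choice $u=\frac12S^{-1}b$ gives $B(v)=\frac14\|b\|_{-1}^2$, and $J(v)\ge B(v)$ by (1). ∎

**Theorem 3.7 (Large steps).** *Let $\alpha=1$ and $\gamma\le1/(2L)$. For every $\mu$,*
$$\mathcal N_{\rm mon}\le14\,\frac\gamma\mu\|\hat b\|_\pi^2,\qquad\mathcal N_{\rm aff}\le20\,\frac\gamma\mu\|b\|_{-1}^2 .$$
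*For fixed $\gamma$ and $L$,*
$$\liminf_{\mu\to0}\frac\mu\gamma\mathcal N_{\rm mon}\ge\tfrac12\|\hat b\|_\pi^2,\qquad\liminf_{\mu\to0}\frac\mu\gamma\mathcal N_{\rm aff}\ge\tfrac14\|b\|_{-1}^2 .$$
*For affine samples and every $T\ge0$,*
$$\mathbb E\|z^T-z^*\|^2\le2\Big(1-\frac{\gamma\mu}2\Big)^T\|z^0-z^*\|^2+160\,\frac\gamma\mu\|b\|_{-1}^2.\tag{15}$$

*Proof.* The lower bound in Theorem 3.6 used only $\varepsilon\to0$ and $\gamma L^2/\mu\to\theta$. It therefore applies here with $\theta=\infty$.

For the upper bounds, use normalized units and the notation of Lemma 3.2. Since $\varepsilon^2\le\frac12$, the Cauchy–Schwarz inequality and (5) give
$$\mathbb E\|z\|^2\le\mathbb E\big(\|w\|+\|g\|/\sqrt2\big)^2\le\tfrac73\,\mathbb E\big(\|w\|^2+\tfrac38\|g\|^2\big)\le\tfrac73\beta .$$
Also by (5),
$$\beta=\mathbb E\langle\hat b,g\rangle+\mathbb E\langle\mathcal Q\hat b,g'-g\rangle\le\tfrac32\|\hat b\|_\pi\sqrt{8\beta/3}.$$
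So $\beta\le6\|\hat b\|_\pi^2$, which proves the first bound.

For affine samples, apply (2) to the step from $\bar z(m)$ and average over $m$. Monotonicity, (6) and $\varepsilon\beta=-\langle b,\bar w\rangle_\pi$ give
$$\big(\|u\|_\pi^2-\|\mathcal Q^*u\|_\pi^2\big)+\tfrac34\varepsilon^2\|\bar g\|_\pi^2\le2\varepsilon^2\beta .$$
The bracket is nonnegative, so $\|\bar g\|_\pi^2\le\frac83\beta$. Since $\|u-\mathcal Q^*u\|_\pi\le\frac32\varepsilon\|\bar g\|_\pi$, we also have
$$2\mathcal E(u)=\big(\|u\|_\pi^2-\|\mathcal Q^*u\|_\pi^2\big)+\|u-\mathcal Q^*u\|_\pi^2\le6\varepsilon^2\beta .$$
Finally, $\|\bar w-u\|_\pi\le\frac\varepsilon2\|\bar g\|_\pi$. Therefore
$$\varepsilon\beta\le\|b\|_{-1}\sqrt{\mathcal E(u)}+\sqrt2\,\|b\|_{-1}\|\bar w-u\|_\pi\le\tfrac5{\sqrt3}\,\varepsilon\|b\|_{-1}\sqrt\beta .$$
Thus $\beta\le\frac{25}3\|b\|_{-1}^2$, which proves the second bound.

For (15), run a stationary copy of the algorithm on the same chain. The difference of the two trajectories follows Algorithm 1 for the linear parts of the samples. By (3) with $b=0$, its squared norm contracts by $1-\gamma\mu/2$ at each step. The triangle inequality in $L^2$ and the stationary bound give (15). ∎

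**Corollary 3.8 (Tuning the extrapolation).** *Put $h=\hat b-b/2$ and suppose that $\|h\|_\pi\ge\frac12\|b\|_\pi$. Then $V_{\rm mon}(\infty)$ is smallest at*
$$\alpha=\frac12+\frac{\|h\|_\pi}{\|b\|_\pi},\qquad\text{where it equals}\quad\tfrac12\|b\|_\pi\|h\|_\pi+\tfrac14\Sigma(b).$$

*Proof.* Put $c=\alpha-\frac12$. Maximizing $J$ gives $V_{\rm mon}(\infty)=\|h+cb\|_\pi^2/(4c)$. Minimize over $c$, and use $\langle h,b\rangle_\pi=\Sigma(b)/2$. ∎

## 4. Discussion

Assumption 4 of [1], taken at $t=1$, bounds the Dobrushin coefficient of $\mathcal Q$ by $2^{-1/\tau_{\rm mix}}$. By Fact A.4, the norm of $\mathcal Q$ on centered functions is then at most $2^{-1/(2\tau_{\rm mix})}$. So $\Sigma(b)>0$ for every $b\ne0$, and
$$\|\hat b\|_\pi^2\le(1+3\tau_{\rm mix})^2\sigma_*^2,\qquad\|b\|_{-1}^2\le(1+3\tau_{\rm mix})\sigma_*^2 .$$
The first inequality recovers the order of the floor in [1]. The second, together with (15), makes the dependence linear for every affine problem on a finite chain. This needs no batching and no smaller step, in contrast to [6].

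For nonlinear samples, Corollary 3.8 also gives linear dependence. Its price is the restriction $\gamma\le1/(2\alpha L)$. Averaging the iterates gives no improvement on the instances of Lemma 3.4, because they concentrate at a point other than $z^*$. For the same reason, the sample variance measured in the experiments of [1] would not detect the error of these instances.

Our results concern finite chains and constant steps. The lower bounds are asymptotic, with the chain held fixed. When $\gamma L$ does not tend to zero, we obtain the affine and general floors only up to absolute constants, and we do not determine the gradient floor.

## 5. Examples

### 5.1. The two-state chain

Consider the chain in the experiments of [1], which keeps its state with probability $p\in[\frac12,1)$. Let $b=\pm\sigma_*$. The relaxation time $t_{\rm rel}=1/(2(1-p))$ is of order $\tau_{\rm mix}$ as $p\to1$.

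Every centered $v$ has the form $sb$. For $\alpha=1$,
$$J=\sigma_*^2\Big(t_{\rm rel}(1+s)-\tfrac12(1+s)^2\Big),\qquad B=-\sigma_*^2\,t_{\rm rel}\,s(1+s).$$
The condition $B\ge0$ forces $s\in[-1,0]$, where $J$ is increasing. For general samples, the unconstrained maximizer $s=t_{\rm rel}-1$ is feasible whenever $\theta\ge2$. Hence
$$V_{\rm aff}(\theta)=\sigma_*^2\big(t_{\rm rel}-\tfrac12\big)\quad\text{for all }\theta,\qquad V_{\rm mon}(\theta)=\tfrac12\sigma_*^2\,t_{\rm rel}^2\quad\text{for }\theta\ge2 .$$

The experiments of [1] use affine operators, and on this chain no affine instance is asymptotically worse than additive noise. A convex–concave problem in the plane does attain the quadratic order. With $\alpha=t_{\rm rel}$, Corollary 3.8 lowers the worst case to exactly $\sigma_*^2(t_{\rm rel}-\frac12)$.

### 5.2. A shift register

Let the state be $(s_1,\dots,s_n)\in\{\pm1\}^n$. Each transition drops $s_1$ and appends an independent uniform sign, so the chain is exactly mixed after $n$ steps. Take $\alpha=1$.

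- For $b=\sigma_*s_n$, we have $\hat b=b$ and $V_{\rm mon}(\infty)=\sigma_*^2/2$.
- For $b=\sigma_*s_1$, we have $\hat b=\sigma_*\sum_js_j$ and $V_{\rm mon}(\infty)=n\sigma_*^2/2$.

In both cases the noise at the optimum is an i.i.d. sequence of signs. The floor therefore depends on how well the state predicts future noise, which the law of the noise sequence does not determine.

Now let $u=\sum_j\min\{j,n+1-j\}s_j$ and $b=\sigma_*\operatorname{sign}u$. Then $\mathcal E(u)\le(n+1)/2$, while Khintchine's inequality gives $\langle b,u\rangle_\pi^2=\Omega(\sigma_*^2n^3)$. Thus $\|b\|_{-1}^2=\Omega(\sigma_*^2n^2)$. The affine lower bound does not use $\Sigma(b)>0$, so it applies to this $b$. If the mixing time is defined without one-step contraction, even affine problems can therefore pay its square. The cause is the quadratic gap between a nonreversible chain and its symmetrization, familiar from [19].

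## Supplementary Material

### A. Auxiliary Facts

**Fact A.1 (Krylov–Bogolyubov).** Suppose that a Feller Markov chain stays in a compact set. Then the Cesàro averages of its laws are relatively compact, and every weak limit point is stationary.

**Fact A.2 (Baillon–Haddad).** If $f$ is convex and $\nabla f$ is $L$-Lipschitz, then $\|\nabla f(z)-\nabla f(z')\|^2\le L\langle\nabla f(z)-\nabla f(z'),z-z'\rangle$.

**Fact A.3 (Moreau).** Let $P$ and $N$ be the projections of $z$ onto a closed convex cone and onto its polar. Then $z=P+N$, $\langle P,N\rangle=0$, and $\nabla_z\frac12\|P\|^2=P$. For two points, $\langle P-P',N-N'\rangle=-\langle P,N'\rangle-\langle P',N\rangle\ge0$.

**Fact A.4 (Dobrushin).** The coefficient $\mathsf d(\mathcal Q)=\frac12\max_{m,m'}\|\mathcal Q(m,\cdot)-\mathcal Q(m',\cdot)\|_1$ is submultiplicative and at most one. It bounds the modulus of every eigenvalue that has a nonconstant eigenfunction. Applying this to $\mathcal Q^*\mathcal Q$ gives $\|\mathcal Qf\|_\pi^2\le\mathsf d(\mathcal Q)\|f\|_\pi^2$ for centered $f$.
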